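# The Exact Price of Risk Aversion in the Multi-Period Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A newspaper vendor who cannot predict demand can still learn to earn nearly as much as the best fixed order. O'Neil and Chaudhary bound his regret, measured from the clairvoyant profit, by the regret of that order plus a sublinear term. We determine how much of this guarantee survives when the vendor is risk averse and scores a run by a weighted sum of its sorted profits, with worse periods weighing more. Demands are arbitrary within a known interval and are fully observed, and orders are divisible.

Take any fixed nonincreasing weight profile, continuous at its ends, whose extreme weights are in ratio $\Lambda$. With a sublinear additive term, the best possible factor on the fixed order's regret is exactly $(1+\sqrt\Lambda)/2$. One deterministic algorithm attains it for all such profiles at once, and randomization cannot improve it. Every algorithm that attains factor 1 for total profit has factor $\Lambda$.

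When the best periods are discarded altogether, a linear additive term is unavoidable, whatever the factor. We determine this term within a factor of two at every trimming level. For every factor above 1, we determine its coefficient exactly when the trimmed fraction is below an explicit threshold.

## 1 Introduction

A vendor stocks newspapers on each of $t$ days. He pays $c>0$ for a copy, sells it for $r>c$, and learns the day's demand $d\in[m,M]$ only after choosing a real order $x$. His profit for the day is $\pi(x,d)=r\min\{x,d\}-cx$. His *regret* is his shortfall from OPT, which orders exactly the demand every day.

O'Neil and Chaudhary [15] compare this regret with that of STOPT, the best fixed order in hindsight. They also consider SSTOPT, which may change its order $k-1$ times. Their algorithms WMN, WMNS and FPL have guarantees of the form

$$\mathrm{Reg}(\mathrm{ALG})\le a\cdot \mathrm{Reg}(\mathrm{STOPT})+\text{additive term}.\tag{1}$$

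Suitable tuning gives $a=1$ and an additive term $o(t)$ on every demand sequence.

These guarantees concern total profit. O'Neil and Chaudhary close by observing that real buyers seldom follow the risk-neutral prescription, possibly because they prefer a safer profit. Their formula for STOPT comes from work of Bertsimas and Thiele [2], who model this preference by *trimming* the most favorable outcomes. Can (1) be strengthened to serve such buyers?

Let $p_{(1)}\le\dots\le p_{(t)}$ be the sorted profits of a run. Given weights $1\ge w_1\ge\dots\ge w_t\ge0$, we define

$$V(p)=\sum_{i=1}^t w_i\,p_{(i)},\qquad \mathrm{Reg}(\mathrm{ALG})=V(\mathrm{OPT})-\mathbb E\,V(\mathrm{ALG}).$$

Up to sign and scale, $V$ is a spectral risk measure [1] of the realized profits. Equal weights give the setting of [15]. Weights equal to 1 on the worst $K$ periods and 0 on the best $J=t-K$ give the *trimmed profit*, or conditional value-at-risk (CVaR).

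To let $t$ grow, we take $w_i=\phi(i/t)$ for a fixed *profile* $\phi$. This is a nonincreasing function on $[0,1]$, continuous at 0 and 1, with $\phi(0)=1$ and $\phi(1)=1/\Lambda$. We allow $\Lambda=\infty$.

## 2 Goals of This Paper

We ask for the best guarantee of the form (1) under $V$, and obtain three answers.

1. With additive term $o(t)$, the best factor is exactly $(1+\sqrt\Lambda)/2$ (Theorems 4.1 and 5.1). It does not depend on the prices or on the shape of the profile. It is also the best factor against SSTOPT when $k=o(t)$.
2. Every algorithm with factor 1 for total profit has factor exactly $\Lambda$ under $V$ (Theorem 5.2). This includes the tuned algorithms of [15].
3. For trimmed profit, the additive term must be linear when $J/t$ is fixed in $(0,1)$ (Theorem 5.3). If $a\ge9/8$ and $K\ge\big(1+\frac{r-c}{2ac}\big)J$, the best additive term is
$$\frac{(r-c)(M-m)J}{4a}+O(\sqrt t).$$

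For example, suppose a buyer gives equal importance to his average profit and to his average over the worst eighth of the days. Then $\Lambda=9$. The tuned algorithms of [15] have factor 9, and the optimum is 2.

Section 4 describes the algorithms and states their bounds, and Section 5 gives the lower bounds. The longer proofs are in the appendices.

## 3 Related Work

### The Newsvendor Problem

Choi, Ruszczyński and Zhao [7] study risk-averse ordering under a known demand distribution. Bertsimas and Thiele [2] maximize trimmed profit on a given data set, which is our offline benchmark. Besbes and Rieger [3] study CVaR regret when the order is learned from samples of a fixed distribution. Huh and Rusmevichientong [12] apply online gradient descent to risk-neutral inventory problems.

### Learning from Experts

It is known that nonadditive objectives can rule out vanishing regret. Even-Dar, Kearns and Wortman [11] show this for the Sharpe ratio and for mean-variance. Mannor, Tsitsiklis and Yu [14] and Mannor, Perchet and Stoltz [13] show it for constrained and vector-valued objectives. These are the closest predecessors of our lower bounds, and the device of one prefix with two continuations is theirs. They do not treat the newsvendor's profit function, and we know of no earlier determination of the optimal factor or additive term in (1) under risk aversion.

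Other work treats CVaR with independent samples [17], adversarial control of CVaR at a prescribed level [6], and CVaR over an algorithm's own coin flips [8].

We use the threshold decomposition of quantile losses (see [9]), the variational formula for CVaR [16], and Zinkevich's gradient descent analysis [18]. Maintaining two inequalities at once is in the spirit of Blackwell approachability [5]. Our two trimming algorithms resemble proportional portfolio insurance [4] and threat-based trading [10], respectively. All the facts we need from these sources are proved or verified below.

## 4 Algorithms

An affine change of units lets us assume

$$[m,M]=[0,1],\qquad r=1,\qquad q:=1-c.$$

To restore the original units, read $c/r$ for $c$ and multiply additive terms by $r(M-m)$. We assume orders lie in $[0,1]$, since clipping an order to this range can only raise its profit. Throughout, $\varepsilon=a-1$.

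### STOPT and SSTOPT

Both know the demands and maximize $V$. STOPT uses one order throughout. SSTOPT splits the periods into at most $k$ intervals and uses one order on each.

### LAYER

This algorithm regards each level $\theta\in[0,1]$ as a separate sliver of stock. It keeps a number that says how much of the sliver to buy, and orders the total. The number falls by a fixed step when demand does not exceed $\theta$. Otherwise it rises, by a step that shrinks as the vendor becomes more committed. The parameters are $\Lambda$ and a step size $\eta$.

**Theorem 4.1.** *Let $1\le\Lambda<\infty$, $a=(1+\sqrt\Lambda)/2$ and $\eta>0$. For every demand sequence, every $k$, and all weights $1\ge w_1\ge\dots\ge w_t\ge1/\Lambda$,*

$$\mathrm{Reg}(\mathrm{LAYER})\le a\,\mathrm{Reg}(\mathrm{SSTOPT})+\frac{ka^2}{2\eta}+\frac{\eta t}{2}.$$

*The same bound holds if $V(p)$ is replaced by $\sum_j v(p_j)$, for any concave utility $v$ with slopes in $[1/\Lambda,1]$.*

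Taking $\eta=a\sqrt{k/t}$ makes the additive term $a\sqrt{kt}$. LAYER is not told the weights or the utility, so one sequence of orders serves all these buyers. Appendix A gives the details and the proof.

### RESERVE

This algorithm is designed for light trimming. It stakes a fixed proportion of a reserve, which pays for unsold stock and is credited after good days.

Its bound involves a constant $\kappa(a)$, defined for $a\ge1$ as follows. A *chain from $y\in(0,1]$* is a sequence $y=u_1\le\dots\le u_n\le1$ with $n\ge1$. Its *value* is

$$1-u_n+\sum_{i=2}^nD(u_{i-1},u_i),\qquad\text{where } D(y,x)=a\Big(1-\frac{y+\varepsilon}{x}\Big).$$

Let $\psi(y)$ be the supremum of the values of chains from $y$, and put $\kappa(a)=\frac1a\sup_y y\psi(y)$.

**Theorem 4.2.** *For trimmed profit, $a\ge1$ and $0<\eta\le1/2$, on every demand sequence,*

$$\mathrm{Reg}(\mathrm{RESERVE})\le a(1+2\eta)\,\mathrm{Reg}(\mathrm{STOPT})+q\kappa(a)J+\frac1\eta .$$

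*Moreover $\kappa(a)\le1/(ea)$, with equality at $a=1$, and $\kappa(a)=1/(4a)$ for $a\ge9/8$.*

The proof is in Appendix B.

### TAPER

This algorithm is designed for heavy trimming. It reduces its purchase of a sliver each time demand fails to exceed that level, and never raises it. Put

$$\omega=\frac{ac}{q+ac},\qquad \lambda(a)=c\big(1-a+a\,\omega^{c/q}\big).$$

**Theorem 4.3.** *For trimmed profit and $a\ge1$, on every demand sequence,*

$$\mathrm{Reg}(\mathrm{TAPER})\le a\,\mathrm{Reg}(\mathrm{STOPT})+q\lambda(a)K+c .$$

*Moreover $\lambda(a)\le c/(q+2ac)$.*

The proof is in Appendix C.

## 5 Lower Bounds

The lower bounds apply to randomized algorithms that know $t$ and the weights. The demand sequence is fixed in advance and uses only the values 0 (*low*) and 1 (*high*).

We say that a factor $a\ge1$ *fails* for an algorithm if there is $b>0$ such that, for all large $t$, some such sequence has

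$$\mathrm{Reg}(\mathrm{ALG})\ge a\,\mathrm{Reg}(\mathrm{STOPT})+bt.$$

The same inequality then holds with SSTOPT in place of STOPT.

### 5.1 A Random Mix Followed by One Shift

The experiments of [15] test random mixtures of extreme demands and, separately, sudden shifts. Our first construction combines the two.

**Theorem 5.1.** *For every profile and every algorithm, every factor $a<(1+\sqrt\Lambda)/2$ fails.*

*Proof.* Fix $\mu,\delta\in(0,1)$. In an initial block of $n=\lfloor\delta t\rfloor$ periods, demands are independent and are high with probability $p=c/(c+q\mu)$. The remaining periods are either all high (a *boom*) or all low (a *bust*).

Let $\bar x$ be the expected average order in the block, and let $G=qpn$. The ordinary regret in a period is $q(1-x)$ if it is high and $cx$ if it is low. Since $c(1-p)=\mu qp$, the block's high periods contribute $G(1-\bar x)$ in expectation and its low periods contribute $G\mu\bar x$.

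By the rearrangement inequality, $V$ is the minimum weighted sum over all assignments of the weights to the periods. For OPT, the minimum is attained by any assignment that gives the largest weights to the low periods. Under any such assignment, therefore, $\mathrm{Reg}(\mathrm{ALG})$ is at least the expected weighted sum of the ordinary regrets. These regrets are all nonnegative.

Write $f=\phi(\delta)$ and $g=\phi(1-\delta)$. In a boom, give the first $n$ weights to the block, low periods first, and bound STOPT's regret by that of order 1. Then

$$\mathbb E\,\mathrm{Reg}(\mathrm{ALG})\ge fG(1-\bar x+\mu\bar x),\qquad \mathbb E\,\mathrm{Reg}(\mathrm{STOPT})\le\mu G.\tag{2}$$

In a bust, give the first weights to the block's low periods, and bound STOPT's regret by that of order 0. The high periods now have weights in $[1/\Lambda,g]$, so

$$\mathbb E\,\mathrm{Reg}(\mathrm{ALG})\ge fG\Big(\mu\bar x+\frac{1-\bar x}{\Lambda}\Big),\qquad \mathbb E\,\mathrm{Reg}(\mathrm{STOPT})\le gG.\tag{3}$$

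Choose the boom with probability $\mu/(1+\mu)$. If $1<\Lambda<\infty$, take $\mu=\Lambda^{-1/2}$. Then $\bar x$ cancels, and

$$\mathbb E\big[\mathrm{Reg}(\mathrm{ALG})-a\,\mathrm{Reg}(\mathrm{STOPT})\big]\ge\frac{G}{1+\mu}\big[f(\mu+\mu^2)-a(\mu^2+g)\big].$$

As $\delta\to0$, the bracket on the right tends to $\mu+\mu^2-2a\mu^2$, which is positive when $a<(1+\sqrt\Lambda)/2$.

If $\Lambda=\infty$, take $\mu=1/(2a)$. The same computation gives a bracket of at least $f\mu-a(\mu^2+g)$, which tends to $\mu/2$.

In either case, fix $\delta$ so that the bracket is positive. Since $G$ is linear in $t$, some sequence gives the claim. For $\Lambda=1$ there is nothing to prove. ∎

### 5.2 Algorithms Tuned for Total Profit

Call an algorithm *risk-neutrally optimal* if it satisfies (1) for equal weights, with $a=1$ and an additive term that is $o(t)$ uniformly over sequences. By the bounds of [15], WMN, WMNS and FPL qualify if they use $t$ experts and their parameters $1-\beta$, $\delta$ and $\epsilon$ are set to $t^{-1/2}$.

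**Theorem 5.2.** *For every profile and every risk-neutrally optimal algorithm, every factor $a<\Lambda$ fails. If $\Lambda<\infty$, the algorithm attains factor $\Lambda$ with additive term $o(t)$.*

*Proof.* Use the construction above with $a/\Lambda<\mu<1$, and with $\delta$ small enough that $f\mu>ag$. Applied to the booms, the risk-neutral guarantee gives

$$G(1-\bar x+\mu\bar x)\le\mu G+o(t).$$

Hence $\bar x\to1$. By (3), the expected excess in a bust is at least $G(f\mu-ag-o(1))$, so $a$ fails.

For the second claim, bound $V(\mathrm{OPT})$ from above by assigning the weights in the order of ALG's profits. This shows that ALG's weighted regret is at most its ordinary regret. The profits of a fixed order and of OPT are both nondecreasing in the demand. Hence the ordinary regret of a fixed order is at most $\Lambda$ times its weighted regret. Combining these two facts with the risk-neutral guarantee proves the claim. ∎

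### 5.3 Trimmed Profit

Here the smallest weight is zero, so no finite factor suffices. For $J,K\ge1$, the best additive term is

$$B_a(J,K)=\inf_{\mathrm{ALG}}\ \sup_{d\in[0,1]^t}\big[\mathrm{Reg}(\mathrm{ALG})-a\,\mathrm{Reg}(\mathrm{STOPT})\big].$$

**Theorem 5.3.** *Fix $a\ge1$. The implied constants below depend only on $a$.*

*(i) For all $J$, $K$ and $c$,*
$$Q-O(\sqrt t)\le B_a\le2Q+O(\sqrt t),\qquad\text{where } Q=q\min\Big\{\frac J{4a},\ \frac{cK}{2(q+2ac)}\Big\}.$$

*(ii) If $a\ge9/8$ and $K\ge\big(1+\frac q{2ac}\big)J$, then $B_a=\frac{qJ}{4a}+O(\sqrt t)$.*

*(iii) If $a>1$ and $K\ge\frac{a}{(a-1)c}J$, then $B_a=q\kappa(a)J+O(\sqrt t)$.*

*(iv) For fixed $c$, if $J/t\to0$ and $J/\sqrt t\to\infty$, then $B_1/(qJ)\to1/e$.*

*(v) For fixed $c$, if $K\to\infty$ and $K/t\to0$, then $B_a/(qK)\to\lambda(a)$. In particular, $B_1/(qK)\to c^{1/q}$.*

The proof is in Appendix D.

As an illustration, take the experimental setting of [15], with $r=4$, $c=1$ and $[m,M]=[10,100]$, and discard the best tenth of the days. Even if the vendor is allowed twice STOPT's regret, the best additive term is $3.375\,t+O(\sqrt t)$.

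## 6 Conclusion

The guarantees of O'Neil and Chaudhary extend to risk-averse buyers with factor $(1+\sqrt\Lambda)/2$, and with no smaller factor. The obstacle is that the weight of today's profit depends on its eventual rank, which later demands decide. A missed sale counts heavily before a boom and lightly before a bust.

Two questions remain open. Outside the regimes of Theorem 5.3(ii)–(v), we know the additive term for trimming only within a factor of two. Also, our algorithms observe the full demand. The lower bounds persist if only sales are observed, but we do not know whether they remain tight.

## A LAYER Operation and Bounds

### Definitions

Here $\Lambda=(1+2\varepsilon)^2$. Period $j$ is *high* at level $\theta$ if $d_j>\theta$, and *low* otherwise. For $o\in[0,1]$, let

$$h(o)=\frac{1+4\varepsilon(1-o)}{\Lambda}\in(0,1].$$

### Algorithm LAYER

Each level has a state $z_j(\theta)\in[0,a]$, initially 0. Put $o_j(\theta)=\min\{z_j(\theta),1\}$ and order

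$$x_j=\int_0^1o_j(\theta)\,d\theta.$$

After seeing $d_j$, set $g_j=c$ at low levels and $g_j=-q\,h(o_j)$ at high levels. Let $z_{j+1}$ be $z_j-\eta g_j$ clipped to $[0,a]$.

The state is a step function of $\theta$ with breaks only at past demands. Period $j$ therefore takes $O(j)$ arithmetic operations.

### Analysis

**Claim A.1.** *Fix a level and an interval $I$ of periods, and let $E_I=a^2/(2\eta)+\eta|I|/2$. With all sums taken within $I$,*

$$c\sum_{\rm low}o_j\le\frac q\Lambda\sum_{\rm high}(o_j+\varepsilon)+E_I,\tag{4}$$

$$q\sum_{\rm high}(1-o_j)\le c\sum_{\rm low}(a-o_j)+E_I.\tag{5}$$

*Proof.* For $z\in[0,a]$ and $o=\min\{z,1\}$, we have

$$\Lambda z\,h(o)\le o+\varepsilon\qquad\text{and}\qquad(a-z)h(o)\ge1-o.\tag{6}$$

Both are immediate for $z\ge1$. For $z\le1$ they follow from the identities

$$z+\varepsilon-\Lambda zh(z)=\varepsilon(1-2z)^2=\Lambda\big[(a-z)h(z)-(1-z)\big].$$

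For $b\in\{0,a\}$, clipping does not increase the distance to $b$. Since $|g_j|\le1$,

$$(z_{j+1}-b)^2\le(z_j-b)^2-2\eta g_j(z_j-b)+\eta^2.$$

Summing over $I$ gives $\sum_Ig_j(z_j-b)\le E_I$. By (6) and $o_j\le z_j$, the choice $b=0$ gives (4) and the choice $b=a$ gives (5). ∎

### A.1 Concave Utilities

Let $v$ be concave with right derivative $v'$ in $[1/\Lambda,1]$. The regret of order $x$ in period $j$ is $\ell_j(x)=v(qd_j)-v(\pi(x,d_j))$. Define

$$\ell_{j,\theta}(o)=\begin{cases}q\,v'(q\theta)\,(1-o),&\theta<d_j,\\ c\,v'(d_j-c\theta)\,o,&\theta\ge d_j.\end{cases}$$

Integrating gives $\ell_j(x)=\int_0^1\ell_{j,\theta}(\mathbf 1[\theta<x])\,d\theta$.

The slope $\sigma_j(\theta)$ of the affine function $\ell_{j,\theta}$ is nondecreasing in $\theta$. Since $\int_0^1 o_j=x_j$, we obtain

$$\int_0^1\ell_{j,\theta}(o_j(\theta))\,d\theta-\ell_j(x_j)=\int_0^1\big(o_j(\theta)-\mathbf 1[\theta<x_j]\big)\big(\sigma_j(\theta)-\sigma_j(x_j)\big)\,d\theta\ge0.\tag{7}$$

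The inequality holds because the two factors never have opposite signs.

Fix $\theta$ and $I$. Write $\alpha=v'(q\theta)$, and write $\alpha_j=v'(d_j-c\theta)$ for low $j$. In a low period $d_j-c\theta\le q\theta$, so

$$1/\Lambda\le\alpha\le\alpha_j\le1.$$

By (5), and since $a-o_j\ge0$,

$$\sum_I\ell_{j,\theta}(o_j)\le c\sum_{\rm low}\big[\alpha_jo_j+\alpha(a-o_j)\big]+E_I\le a\sum_I\ell_{j,\theta}(1)+E_I.$$

By (4),

$$\sum_I\ell_{j,\theta}(o_j)\le q\alpha\sum_{\rm high}\big[(o_j+\varepsilon)+(1-o_j)\big]+E_I=a\sum_I\ell_{j,\theta}(0)+E_I.$$

Given an order $u$, use the first bound for $\theta<u$ and the second for $\theta\ge u$. Integrating and applying (7) gives

$$\sum_I\ell_j(x_j)\le a\sum_I\ell_j(u)+E_I.$$

Now let $(u_j)$ be any orders that are constant on each of at most $k$ intervals. Adding over the intervals gives

$$\sum_j\big[a\,v(\pi(u_j,d_j))-v(\pi(x_j,d_j))-\varepsilon\,v(qd_j)\big]\le\frac{ka^2}{2\eta}+\frac{\eta t}2.\tag{8}$$

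This is the utility statement of Theorem 4.1.

### A.2 Rank Weights

For every profit vector $p$ and every real $y$,

$$p_{(1)}+\dots+p_{(i)}\ge iy-\sum_j(y-p_j)^+,$$

with equality at $y=p_{(i)}$. Also,

$$V(p)=w_t\sum_jp_j+\sum_{i<t}(w_i-w_{i+1})\big(p_{(1)}+\dots+p_{(i)}\big).$$

Let $y_i$ be the $i$th smallest profit of SSTOPT, and define

$$v(s)=w_ts-\sum_{i<t}(w_i-w_{i+1})(y_i-s)^+,\qquad C=\sum_{i<t}(w_i-w_{i+1})\,i\,y_i.$$

This $v$ is concave with slopes in $[w_t,w_1]$. Moreover $V(p)\ge C+\sum_jv(p_j)$ for every $p$, with equality for the profits of SSTOPT. We have

$$\mathrm{Reg}(\mathrm{LAYER})-a\,\mathrm{Reg}(\mathrm{SSTOPT})=aV(\mathrm{SSTOPT})-V(\mathrm{LAYER})-\varepsilon V(\mathrm{OPT}).$$

The constant $C$ cancels because $a=1+\varepsilon$. The right side is therefore at most the left side of (8). This proves Theorem 4.1. ∎

## B RESERVE Operation and Bounds

### Definitions

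From here on, $V$ is the trimmed profit. Consider a 0/1 sequence with $N$ high and $Z$ low periods, so that $N-J=K-Z$. A fixed order $x$ has value $x\big((K-Z)^+-cK\big)$. Hence

$$V(\mathrm{OPT})=q(N-J)^+,\qquad \mathrm{Reg}(\mathrm{STOPT})=\min\{cZ,\ q(N-J)^+\}.\tag{9}$$

The next claim lets us define and analyze both RESERVE and TAPER on 0/1 sequences only.

**Claim B.1.** *Suppose a deterministic algorithm satisfies (1), with a fixed additive term, on all 0/1 sequences. For each $\theta\in[0,1]$, run a copy on the demands $\mathbf 1[d_j>\theta]$, and order the average of the copies' orders. The resulting algorithm satisfies the same bound on all sequences in $[0,1]^t$.*

*Proof.* A superscript $\theta$ denotes the game at level $\theta$. The function $\pi$ is jointly concave, and $V$ is concave and monotone. So $V(\mathrm{ALG})\ge\int_0^1 V(\mathrm{ALG}^\theta)\,d\theta$. Next,

$$V(\mathrm{OPT})=q\sum_{i\le K}d_{(i)}=\int_0^1 V(\mathrm{OPT}^\theta)\,d\theta.$$

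Finally, a fixed order $x$ has value

$$\int_0^x\sum_{i\le K}\big(\mathbf 1[d_{(i)}>\theta]-c\big)\,d\theta\le\int_0^1V(\mathrm{STOPT}^\theta)\,d\theta,$$

because the integrand on the left is the value of order 1 at level $\theta$, and order 0 has value 0. Integrating the guarantee over $\theta$ gives the claim. ∎

**Claim B.2.** *For $0<y\le x\le1$:*

*(a) $1-y\le\psi(y)\le\ln(1/y)$;*

*(b) $\psi(y)\ge\psi(x)+D(y,x)$;*

*(c) $\psi(y)\le\psi(x)+a\ln(x/y)$.*

*Proof.* Since $\varepsilon(x-y)\le a\varepsilon$, we have $D(y,x)\le1-y/x\le\ln(x/y)$. Together with $1-u_n\le\ln(1/u_n)$, this gives the upper bound in (a). The one-element chain gives the lower bound. Prepending $y$ to a chain from $x$ gives (b).

For (c), take a chain from $y$ and let $i$ be the last index with $u_i\le x$. Replace $u_1,\dots,u_i$ by the single entry $x$. The deleted terms total at most $\ln(u_i/y)$. The one other term involving $u_i$ is either $1-u_i$ or $D(u_i,u_{i+1})$. It falls by at most $a(x-u_i)/x\le a\ln(x/u_i)$. ∎

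### Algorithm RESERVE

Start with $x_1=1$ and an empty pool of numbers. After a low period, set $x_{j+1}=(1-\eta c)x_j$. After a high period, add $x_j$ to the pool and set

$$x_{j+1}=\min\{1,\ x_j+\eta qs_j\},$$

where the credit $s_j$ is defined as follows.

- The first $J$ high periods are *early*, and have $s_j=\kappa:=\kappa(a)$.
- The other high periods are *late*. In a late period, remove the smallest number $y_j$ from the pool and take $s_j=y_j+\varepsilon$.

Note that $0<y_j\le x_j\le x_{j+1}$ in every late period.

### Analysis

The pool retains the $J$ largest orders made in high periods. Therefore

$$V(\mathrm{RESERVE})\ge q\sum_{\rm late}y_j-c\sum_{\rm low}x_j.$$

Write $\Delta_j=x_{j+1}-x_j$. Telescoping gives $\eta c\sum_{\rm low}x_j\le1+\sum_{\rm high}\Delta_j$, so

$$\mathrm{Reg}(\mathrm{RESERVE})\le\frac1\eta+q\sum_{\rm late}(1-y_j)+\frac1\eta\sum_{\rm high}\Delta_j.\tag{10}$$

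We compare this with each term of the minimum in (9). First, $\Delta_j\le\eta qs_j$ gives

$$\mathrm{Reg}(\mathrm{RESERVE})\le\frac1\eta+q\kappa J+aq(N-J)^+.\tag{11}$$

For the other term, let $\Gamma=\sum_{\rm high}\ln(x_{j+1}/x_j)$. Since $x_{t+1}\le x_1$,

$$\Gamma\le Z\ln\frac1{1-\eta c}\le\frac{\eta cZ}{1-\eta c}.$$

Also $\sum_{\rm high}\Delta_j/x_{j+1}\le\Gamma$. So the right side of (10) is at most $1/\eta+a\Gamma/\eta+\sum_{\rm high}T_j$, where

$$T_j=\frac{\Delta_j}\eta\Big(1-\frac a{x_{j+1}}\Big)+\begin{cases}0,&j\text{ early},\\ q(1-y_j),&j\text{ late}.\end{cases}$$

We claim that

$$T_j\le q\big(\kappa-\psi(x_{j+1})\big)\ \text{ for early }j,\qquad T_j\le q\big(\psi(y_j)-\psi(x_{j+1})\big)\ \text{ for late }j.$$

If $x_{j+1}=1$, the first term of $T_j$ is nonpositive and Claim B.2(a) applies. Otherwise $\Delta_j=\eta qs_j$. An early period then has $T_j=q(\kappa-a\kappa/x_{j+1})$, and the definition of $\kappa$ applies. A late period has $T_j=qD(y_j,x_{j+1})$, and Claim B.2(b) applies.

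The $y_j$ are the orders of distinct high periods, and $\psi\ge0$. By Claim B.2(c),

$$\sum_{\rm high}T_j\le q\kappa J+q\sum_{\rm high}\big(\psi(x_j)-\psi(x_{j+1})\big)\le q\kappa J+qa\Gamma.$$

Since $(1+\eta q)/(1-\eta c)\le1+2\eta$, we conclude that

$$\mathrm{Reg}(\mathrm{RESERVE})\le\frac1\eta+q\kappa J+a(1+2\eta)cZ.\tag{12}$$

Equations (9), (11) and (12) give the regret bound of Theorem 4.2.

### B.1 Evaluating the Constant

Claim B.2(a) gives $1/(4a)\le\kappa(a)\le1/(ea)$. For $a=1$, the values of increasingly fine geometric chains from $y$ to 1 tend to $\ln(1/y)$. Thus $\kappa(1)=1/e$.

It remains to show that $y\psi(y)\le1/4$ for $a\ge9/8$. Since $\partial D/\partial a=(x-y-2a+1)/x\le0$, it suffices to treat $a=9/8$. Let

$$f(y)=1-y+\tfrac32\big(\tfrac38-y\big)^+.$$

We check that $f(y)\ge f(x)+D(y,x)$ whenever $0<y\le x\le1$.

*Case $x\ge3/8$.* The arithmetic–geometric mean inequality gives

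$$f(x)+D(y,x)\le\tfrac{17}8-\tfrac34\sqrt{8y+1}.$$

The right side is convex in $y$ and is at most $f(y)$ at $y=0,\frac38,1$. Since $f$ is affine between these points, the inequality follows.

*Case $x<3/8$.* Put $s=x-y$, so that $f(y)-f(x)=\frac52s$. If $s\le\frac18$, then $D(y,x)\le0$. Otherwise $x\ge s$ gives $D(y,x)\le\frac98-\frac9{64s}$. This is at most $\frac52s$, because $\frac52s+\frac9{64s}\ge2\sqrt{45/128}>\frac98$.

Since $f(y)\ge1-y$, induction along a chain gives $\psi\le f$. Finally, $yf(y)\le1/4$ on $[\frac38,1]$, and $yf(y)\le(25/16)^2/10<1/4$ on $[0,\frac38]$. This completes the proof of Theorem 4.2. ∎

## C TAPER Operation and Bounds

### Algorithm TAPER

Let $Z^*=(1-\omega)K$, so that $acZ^*=q(K-Z^*)$. After seeing $z$ low periods, order

$$x(z)=(q+ac)\Big[1-\Big(\frac{\omega K}{K-z}\Big)^{1/q}\Big]$$

if $z\le Z^*$, and order $x(z)=0$ otherwise. This function is nonnegative and nonincreasing, and $x(0)=1-\lambda(a)$.

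### Analysis

On $[0,Z^*]$ we have $q(K-z)x'(z)=x(z)-q-ac$. The left side of the following identity therefore has derivative zero, and evaluating it at $z=0$ gives

$$q(K-z)\big(1-x(z)\big)+c\int_0^zx-acz=q\lambda(a)K\qquad(0\le z\le Z^*).\tag{13}$$

At $z=Z^*$ this reads $c\int_0^{Z^*}x=q\lambda(a)K$. Thus $\lambda(a)\ge0$, and the orders lie in $[0,1]$.

Every high period earns at least $qx(Z)$, and $(K-Z)^+$ of them are retained. The low periods lose $c\sum_{z=0}^{Z-1}x(z)\le c+c\int_0^Zx$ in total. Hence

$$\mathrm{Reg}(\mathrm{TAPER})\le q(K-Z)^+\big(1-x(Z)\big)+c\int_0^Zx+c.$$

If $Z\le Z^*$, then $\mathrm{Reg}(\mathrm{STOPT})=cZ$, and by (13) the right side equals $acZ+q\lambda(a)K+c$.

If $Z\ge Z^*$, the right side equals $q(K-Z)^++q\lambda(a)K+c$. In this case $q(K-Z)^+\le acZ$, so (9) gives $q(K-Z)^+\le a\,\mathrm{Reg}(\mathrm{STOPT})$. This proves the regret bound.

For the estimate on $\lambda$, let $\xi=2c/(q+2ac)$, so that $a\xi\le1$. The inequality $\ln(1+s)\ge2s/(2+s)$ at $s=q/(ac)$ gives

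$$\omega^{c/q}\le e^{-\xi}\le1-\xi+\xi^2/2.$$

Hence $\lambda(a)/c\le1-a\xi+\xi/2=1/(q+2ac)$. This proves Theorem 4.3. ∎

## D Proof of Theorem 5.3

Take $\eta=1/(2\sqrt t)$ in Theorem 4.2 and use $\mathrm{Reg}(\mathrm{STOPT})\le t$. Together with Theorem 4.3, this gives

$$B_a\le\min\big\{q\kappa(a)J+(a+2)\sqrt t,\ \ q\lambda(a)K+c\big\}.$$

All the upper bounds now follow from the stated properties of $\kappa$ and $\lambda$. We turn to the lower bounds.

### Definitions

For a 0/1 sequence, let

$$R=q(N-J)^+-a\min\{cZ,\ q(N-J)^+\}.$$

By (9), it suffices to give a distribution on sequences under which $\mathbb E[R-V(\mathrm{ALG})]$ is large for every algorithm. We use the two estimates

$$R\ge q(N-J)-acZ,\qquad R\ge-\varepsilon q(N-J)^+.$$

For real $U,W>0$, a *$(U,W)$ block* consists of $\lfloor U+W\rfloor$ independent demands, each high with probability $U/(U+W)$. Each adversary below has a fixed list of blocks. It draws in advance how many of them to play, and whether the remaining periods are all high (a boom) or all low (a bust).

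Let $\bar x_i$ be the expected average order in block $i$, or 0 if the block is empty. The algorithm sees only the past, so $\bar x_i$ is the same for every draw that includes this block. Given such a draw, the block's high periods earn $qU\bar x_i+O(1)$ in expectation, and its low periods earn $-cW\bar x_i+O(1)$.

Profits lie in $[-1,1]$. So for any set $S$ of periods, even one that depends on the demands,

$$V(\mathrm{ALG})\le\sum_{j\in S}p_j+\big||S|-K\big|.$$

The numbers of high and low periods in a block differ from the *nominal* counts $U$ and $W$ by at most $1+\sqrt{U+W}$ in expected absolute value. Both $R$ and the sizes of the sets $S$ chosen below are Lipschitz in these counts, and each $S$ has nominal size $K+O(1)$.

We may therefore compute with the nominal counts. The resulting error is $O(1+\sqrt\ell)$, where $\ell$ is the total length of the blocks and the constant depends only on $a$ and the number of blocks. We omit this error from the computations below.

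### D.1 One Block: Parts (i) and (ii)

Let $\mu=1/(2a)$ and $U=\min\{J,\ 2acK/(q+2ac)\}$. Play one $(U,\mu qU/c)$ block, whose length is at most $K$. Follow it by a boom with probability $\mu$, and by a bust otherwise.

In a boom, let $S$ be the first $K$ periods, and let $F$ be the number of these after the block. Then

$$\mathbb EV\le qU(1-\mu)\bar x_1+qF,\qquad R\ge qF+qU/2.$$

In a bust, let $S$ contain every period except the high periods and the last $\lfloor J-U\rfloor$ periods. Then $\mathbb EV\le-\mu qU\bar x_1$ and $R=0$.

On averaging, $\bar x_1$ cancels and $\mathbb E[R-V]\ge qU/(4a)=Q$. This proves (i). Under the hypothesis of (ii) we have $U=J$, which proves (ii).

### D.2 Repeated Threats of a Bust: Parts (iii) and (iv)

Take a chain $u_1\le\dots\le u_n$ and assume $K\ge nJ/c$. Set

$$u_{n+1}=a,\qquad \mu_i=u_i/u_{i+1},\qquad P_i=u_1/u_i.$$

Block $i$ is a $(J,\mu_iqJ/c)$ block. Each block has length at most $J/c$, so their total length is at most $K$. With probability $P_i-P_{i+1}$, play blocks $1,\dots,i$ and then a bust. With the remaining probability $P_{n+1}$, play all $n$ blocks and then a boom.

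For a bust after block $i$, let $S$ omit just the high periods of block $i$. Then

$$\mathbb EV\le qJ\Big(\sum_{l<i}\bar x_l-\sum_{l\le i}\mu_l\bar x_l\Big),\qquad R\ge-\varepsilon qJ(i-1).$$

For the boom, let $S$ be the first $K$ periods, of which $F$ follow the blocks. Then

$$\mathbb EV\le qJ\sum_{l\le n}(1-\mu_l)\bar x_l+qF,\qquad R\ge qJ\Big(n-a\sum_{l\le n}\mu_l\Big)+qF.$$

In the averaged bound on $V$, the coefficient of $\bar x_l$ is $qJ(P_{l+1}-\mu_lP_l)=0$. Hence

$$\begin{aligned}\frac{\mathbb E[R-V]}{qJ}&\ge P_{n+1}\Big(n-a\sum_{l\le n}\mu_l\Big)-\varepsilon\sum_{i=2}^n(P_i-P_{n+1})\\&=\frac{u_1}a\Big[1-u_n+\sum_{i=2}^nD(u_{i-1},u_i)\Big].\end{aligned}\tag{14}$$

The supremum of the last expression over all chains is $\kappa(a)$.

Suppose $a>1$. If $u_i-u_{i-1}\le\varepsilon$, then $D(u_{i-1},u_i)\le0$, and deleting $u_i$ does not lower the value of the chain. So chains with $n\le1+1/\varepsilon=a/(a-1)$ suffice in the supremum. Under the hypothesis of (iii), all of them satisfy $K\ge nJ/c$, and the omitted error is $O(\sqrt t)$ uniformly. This proves (iii).

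For $a=1$, take $u_i=(n/(n+1))^{n+1-i}$. The right side of (14) is then $(n/(n+1))^{n+1}$. Under the hypotheses of (iv), every fixed $n$ is eventually admissible and the omitted error is $o(J)$. Letting $n\to\infty$ proves (iv).

### D.3 Repeated Threats of a Boom: Part (v)

Fix $n$ and assume $J\ge nK$. Put

$$\gamma=\omega^{1/n},\qquad \rho=\frac{c(1-\gamma)}{q\gamma}.$$

Since $c\le\omega\le\gamma<1$, we have $0<\rho\le1$.

Block $i$ is a $\big(K\gamma^i,\ K\gamma^{i-1}(1-\gamma)\big)$ block, and the $n$ blocks have total length at most $nK$. With probability $\rho(1-\rho)^{i-1}$, play blocks $1,\dots,i$ and then a boom. With the remaining probability $P=(1-\rho)^n$, play all $n$ blocks and then a bust.

For a boom after block $i$, we have $Z=K(1-\gamma^i)$ and $R\ge K\big((q+ac)\gamma^i-ac\big)$. Let $S$ consist of all low periods and the high periods of block $i$.

For the bust, we have $N\le J$ and so $R=0$. Let $S$ consist of the blocks' low periods and the last $\lfloor\omega K\rfloor$ periods. The profits of those last periods are nonpositive.

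In the averaged bound on $V$, the coefficient of $\bar x_i$ is

$$(1-\rho)^{i-1}K\gamma^{i-1}\big[\rho q\gamma-c(1-\gamma)\big]=0.$$

The identities $\rho\gamma=c(1-\gamma)/q$ and $1-(1-\rho)\gamma=(1-\gamma)/q$ give

$$\sum_{i=1}^n\rho(1-\rho)^{i-1}\gamma^i=c(1-P\omega).$$

Consequently,

$$\mathbb E[R-V]\ge K\big[c(q+ac)(1-P\omega)-ac(1-P)\big]=qKc\,(1-a+aP).$$

For fixed $n$ the omitted error is $O(\sqrt K)$, and under the hypotheses of (v) the condition $J\ge nK$ eventually holds. As $n\to\infty$, we have $n\rho\to(c/q)\ln(1/\omega)$, so $P\to\omega^{c/q}$. The coefficient of $qK$ therefore tends to $\lambda(a)$, which proves (v). ∎
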